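# Existence of Uniformly Controllable Approximations in Time Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which linear control systems have finite dimensional approximations that converge, together with their adjoints, and are uniformly exactly controllable. For bounded control operators in separable reflexive Banach spaces, such approximations with uniformly bounded control operators exist if and only if the system is exactly controllable and its semigroup is a group. In Hilbert space they can then be chosen of Galerkin type. The group property, together with exact controllability in every time, also characterizes the systems whose minimum times to and from the origin are discrete limits of those of a stable finite dimensional scheme. For finitely many admissible boundary controls of class $L^2$ in Hilbert space the group property is not needed: every exactly controllable system has Galerkin approximations whose control costs converge to the exact one.

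## 1. INTRODUCTION

Let $E\ne\{0\}$ and $V$ be real, separable, reflexive Banach spaces, let $S(t)$ be a $C_0$-semigroup on $E$ with generator $A$, and let $B:V\to E$ be bounded and linear. We study the control system (C),

$$u(t)=S(t)u^0+L_tf,\qquad L_tf=\int_0^tS(t-s)Bf(s)\,ds,\tag{1.1}$$

with $f$ in the unit ball $F_t$ of $L^\infty(0,t;V)$. The reachable sets $R_t=L_tF_t$ are closed, convex and symmetric, and they increase with $t$. The support function of $R_t$ and the radius of the largest ball about $0$ contained in it are

$$h(t,y)=\int_0^t\|B^*S^*(s)y\|\,ds,\qquad \gamma(t)=\inf_{\|y\|=1}h(t,y).\tag{1.2}$$

Thus (C) is exactly controllable in time $t$ iff $\gamma(t)>0$. The minimum time from $u^0$ to $u^1$ is

$$t^*(u^0,u^1)=\inf\{t\ge0 \mid u^1-S(t)u^0\in R_t\}\in[0,\infty].\tag{1.3}$$

Hoppe [7], [8] studies the approximation of time optimal problems by systems $(\mathrm C_n)$ in the framework of discrete convergence. His convergence theorem [8; Thm. 4.1] assumes that the $(\mathrm C_n)$ are asymptotically uniformly exactly controllable, that is, $\liminf\gamma_n(t)>0$. We ask for which systems (C) finite dimensional approximations with this property exist at all.

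Standard discretizations of the wave equation lose uniform controllability (cf. [4], [9]). It has been restored for particular equations by filtering, additional controls or mixed elements (cf. [1], [18]). The abstract results of [3], [13] concern conservative systems and filtered data. These works, like the Trotter–Kato theory [10], start from a given scheme. Modal truncation answers our question when $A^*$ has a complete system of root vectors, but we know of no general answer. We prove the following.

(a) A convergent, uniformly exactly controllable scheme with uniformly bounded $B_n$ exists iff (C) is exactly controllable and $S$ extends to a group. One can then achieve $\gamma_n(t)\to\gamma(t)$ on any prescribed bounded interval. The approximation property is not required of $E$ (Section 3).

(b) A stable scheme whose minimum times to and from the origin converge for all convergent data exists iff $S$ is a group and $\gamma(t)>0$ for all $t>0$ (Section 4).

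(c) If $E$ and $V$ are Hilbert spaces, the existence statements in (a) and (b) hold with Galerkin schemes. Here we obtain a uniform lower bound for $\gamma_n(t)$, and do not claim $\gamma_n(t)\to\gamma(t)$ (Theorem 5.2).

(d) For finitely many admissible, possibly unbounded inputs of class $L^2$ in Hilbert space, exact controllability alone yields Galerkin schemes whose control costs converge (Theorem 5.3).

The scheme in (a) uses, in general, auxiliary control directions which disappear in the limit. The schemes in (c) and (d) use only the given controls, but their spaces depend on the system and need not be finite element spaces. We do not decide the Galerkin question for infinitely many unbounded inputs.

## 2. DISCRETE APPROXIMATIONS OF CONTROL SYSTEMS

We use discrete convergence in the following form (cf. [16], [8; §2]). A *discrete approximation* of $E$ consists of reflexive Banach spaces $E_n$ and two linear convergence relations, $u_n\to u$ for $u_n\in E_n$, $u\in E$, and $y_n\to y$ for $y_n\in E_n^*$, $y\in E^*$. Every element must be a limit, sequences whose norms tend to zero must converge to $0$, and limits must satisfy

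$$\|u_n\|\to\|u\|,\qquad\|y_n\|\to\|y\|,\qquad\langle y_n,u_n\rangle\to\langle y,u\rangle.\tag{2.1}$$

For operators, $T_n\to T$ means that $u_n\to u$ implies $T_nu_n\to Tu$.

Such approximations arise as follows. Let $X_n\subset E$ and $Y_n\subset E^*$ be increasing subspaces with dense unions. Let $p_n:X_n\to E_n$ and $q_n:Y_n\to E_n^*$ be linear maps such that, for $x$ and $y$ in these unions,

$$\limsup\|p_nx\|\le\|x\|,\qquad\limsup\|q_ny\|\le\|y\|,\qquad\langle q_ny,p_nx\rangle\to\langle y,x\rangle.\tag{2.2}$$

By duality the norms in (2.2) converge. Define $u_n\to u$ by requiring $\limsup\|u_n-p_nx\|\le\|u-x\|$ for all $x\in\bigcup X_n$, and define $y_n\to y$ likewise. A diagonal argument shows that every element is a limit. For uniformly bounded $T_n$ it suffices to test $T_n\to T$ on the sequences $p_nx$.

A *scheme* for (C) consists of discrete approximations $(E_n)$ of $E$ and $(V_n)$ of $V$ with $\dim E_n<\infty$, and of operators $A_n:E_n\to E_n$, $B_n:V_n\to E_n$. We put $S_n(t)=e^{tA_n}$ and mark the objects (1.1)–(1.3) of the $n$-th system by the index $n$. The scheme is

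- *stable* if $\|B_n\|$ and $\sup_{0\le t\le1}\|S_n(t)\|$ are bounded in $n$;
- *convergent* if it is stable, $B_n\to B$, $B_n^*\to B^*$, and $S_n(t_n)\to S(t)$, $S_n^*(t_n)\to S^*(t)$ whenever $0\le t_n\to t$;
- *uniformly exactly controllable in time $t$* if $\liminf\gamma_n(t)>0$.

The conditions on the semigroups correspond to $(A_1)$–$(A_3)$ of [8]. The next lemma is a version of [8; Thm. 3.6].

**Lemma 2.1.** *For a convergent scheme and $t\ge0$:*

*(i) $y_n\to y$ implies $h_n(t,y_n)\to h(t,y)$. In particular, $\limsup\gamma_n(t)\le\gamma(t)$.*

*(ii) $u_n\to u\in R_t$ implies $\operatorname{dist}(u_n,R_{t,n})\to0$.*

Proof. Part (i) follows by dominated convergence. For (ii) we may assume by density that $u=L_tf$ for a step function $f\in F_t$. Approximate its values $v_j$ by $v_{j,n}\to v_j$ with $\|v_{j,n}\|\le1$, which defines $f_n\in F_{t,n}$. The functions $s\mapsto S_n(s)B_nv_{j,n}$ converge and are asymptotically equicontinuous. Riemann sums therefore give $L_{t,n}f_n\to u$. #

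## 3. EXISTENCE OF UNIFORMLY CONTROLLABLE SCHEMES

We begin with the obstruction. For $0<\tau<t$ we have $h(t,y)=h(\tau,y)+h(t-\tau,S^*(\tau)y)$, and hence

$$(\gamma(t)-\|L_\tau\|)\,\|y\|\le\|L_t\|\,\|S^*(\tau)y\|.\tag{3.1}$$

This is the known reason why exact controllability with bounded $B$ makes $S(\tau)$ surjective (cf. [12], [5; Lemma 3.1]). We combine it with a dimension argument, like the one showing that the unilateral shift is not quasitriangular [6].

**Theorem 3.1.** *Let a stable scheme be uniformly exactly controllable in some time $t$. Then $\sup_n\sup_{|s|\le T}\|S_n(s)\|<\infty$ for every $T$. If the scheme is convergent, then $\gamma(t)>0$ and $S$ extends to a group.*

Proof. By stability, $\sup_n\|L_{\tau,n}\|\to0$ as $\tau\to0$. So (3.1), applied to $(\mathrm C_n)$, gives $\tau,c>0$ with $\|S_n^*(\tau)y\|\ge c\|y\|$ for all large $n$. Since $E_n$ is finite dimensional, this means $\|S_n(-\tau)\|\le1/c$. The first assertion follows from $S_n(-s)=S_n(k\tau-s)S_n(-\tau)^k$.

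We also obtain $\|S_n(\tau)u\|\ge c\|u\|$. For a convergent scheme, (2.1) now shows that both $S(\tau)$ and $S^*(\tau)$ are bounded below. Thus $S(\tau)$ is invertible and $S$ is a group. Finally, $\gamma(t)>0$ by Lemma 2.1(i). #

*Remark.* The proof of the group property also applies to the boundary inputs of [8], provided $\|A_nS_n(s)D_n\|\le cs^{\theta-1}$ on bounded intervals with $c,\theta>0$ independent of $n$. An analytic semigroup that is a group has a bounded generator. Hence no such scheme for a parabolic problem with unbounded $A$ is both convergent and uniformly exactly controllable, although [8; §3] suggests this as the usual situation.

For the converse we approximate matrix coefficients of $S$ by trigonometric polynomials, and only afterwards choose a norm. Let $J=\mathbb R$ if $S$ is a group and $J=[0,\infty)$ otherwise. Fix $M\ge1$ and $\omega>0$ such that $e^{-\omega|t|}\|S(t)\|$ is at most $M$ on $J$ and tends to zero at infinity.

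**Lemma 3.2.** *Let $X\subset E$ and $Y\subset E^*$ be finite dimensional subspaces and let $\eta>0$. There are a finite dimensional normed space $Z$, a semigroup $U(t)$, $t\in J$, on $Z$ with $\|U(t)\|\le Me^{\omega|t|}$, and linear maps $p:X\to Z$, $q:Y\to Z^*$, such that*

$$|\langle qy,U(t)px\rangle-\langle y,S(t)x\rangle|\le\eta^2e^{\omega|t|}\|x\|\,\|y\|,\tag{3.2}$$

$$\Big\|\sum U(t_j)px_j\Big\|\le\Big\|\sum S(t_j)x_j\Big\|+\eta\sum e^{\omega|t_j|}\|x_j\|,\tag{3.3}$$

$$\Big\|\sum U^*(t_j)qy_j\Big\|\le\Big\|\sum S^*(t_j)y_j\Big\|+\eta\sum e^{\omega|t_j|}\|y_j\|\tag{3.4}$$

*for all $t,t_j\in J$, $x,x_j\in X$, $y,y_j\in Y$ and all finite sums.*

Proof. Define $\Psi(t):X\to Y^*$ by $(\Psi(t)x)(y)=\langle y,S(t)x\rangle$, extended evenly if $J=[0,\infty)$. We claim that there is a real, operator valued trigonometric polynomial $\Phi$ with

$$\|\Phi(t)-\Psi(t)\|\le\eta^2e^{\omega|t|},\qquad t\in\mathbb R.$$

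First multiply $\Psi$ by a continuous cut-off function equal to $1$ on a large interval. Then continue the result periodically with a sufficiently large period. Finally approximate uniformly by Fejér's theorem. Each step can be made to cost at most $\eta^2/3$ in the weighted norm, which proves the claim.

Let $Z$ be the span of the functions $\Phi(\cdot+t)x$ with $t\in J$, $x\in X$. It is finite dimensional. Let $U(t)$ be translation by $t$, and put $px=\Phi(\cdot)x$ and $\langle qy,z\rangle=z(0)(y)$. Then (3.2) holds.

Define $\|z\|$ as the infimum of the right side of (3.3) over all representations $z=\sum U(t_j)px_j$. This is a seminorm. It is a norm because $\sup_s\|z(s)\|\le\sup\|\Phi\|\sum\|x_j\|$, and (3.3) holds by definition. Replacing each $t_j$ by $t_j+t$ gives

$$\|U(t)\|\le\max(\|S(t)\|,e^{\omega|t|})\le Me^{\omega|t|}.$$

For (3.4), let $\zeta=\sum U^*(s_k)qy_k$ and $z=\sum U(t_j)px_j$. By (3.2),

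$$|\langle\zeta,z\rangle|\le\Big\|\sum S^*(s_k)y_k\Big\|\,\Big\|\sum S(t_j)x_j\Big\|+\Big(\eta\sum e^{\omega|s_k|}\|y_k\|\Big)\Big(\eta\sum e^{\omega|t_j|}\|x_j\|\Big).$$

Taking the infimum over the representations of $z$ proves (3.4). #

**Theorem 3.3.** *Every system (C) has a convergent scheme with finite dimensional $E_n$ and $V_n$. If $S$ is a group and $T>0$, the scheme can be chosen so that $\gamma_n(t)\to\gamma(t)$ for $0<t\le T$.*

Proof. Choose increasing finite dimensional subspaces $Y_n\subset E^*$, $W_n\subset V$ and $X_n\subset E$, in this order and with dense unions, such that $BW_n\subset X_n$ and

$$\|y|_{X_n}\|\ge\tfrac34\|y\|,\qquad\|(B^*S^*(r)y)|_{W_n}\|\ge\|B^*S^*(r)y\|-\|y\|/n\tag{3.5}$$

for $y\in Y_n$, $r\in J$, $|r|\le n$. This is possible because a compact set of functionals is normed, to any given accuracy, by finitely many vectors.

Lemma 3.2 with $\eta=1/n$ gives $E_n,S_n,p_n,q_n$ satisfying (2.2). By (3.3),

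$$\|S_n(t)p_nx-p_nx'\|\le\|S(t)x-x'\|+(e^{\omega|t|}\|x\|+\|x'\|)/n,\qquad x,x'\in X_n,$$

and (3.4) gives the same estimate for the adjoints. Hence the semigroups and their adjoints converge as required.

The spaces $W_n$ approximate $V$ through inclusion and restriction of functionals. Put $B_n^0=p_nB|_{W_n}$. Then $\|B_n^0\|\le2\|B\|$ and $B_n^0\to B$. By (3.2),

$$\|B_n^{0*}S_n^*(r)q_ny-(B^*S^*(r)y)|_{W_n}\|\le n^{-2}e^{\omega|r|}\|B\|\,\|y\|,\qquad y\in Y_n.\tag{3.6}$$

Taking $r=0$ gives $B_n^{0*}\to B^*$. This proves the first assertion.

Now let $S$ be a group. In the spirit of Tychonoff regularization (cf. [4], [18]) we add controls acting on the annihilator $N_n\subset E_n$ of $q_nY_n$. Put

$$m=Me^{\omega T},\qquad\kappa=(m^2+2m)\|B\|.$$

Let $V_n=W_n\times N_n$ carry the maximum norm, and set $B_n(v,z)=B_n^0v+\kappa z$. The spaces $V_n$ approximate $V$ through their first factor. The second component of $B_n^*q_ny$ vanishes for $y\in Y_n$, so the scheme is still convergent. Moreover,

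$$\|B_n^*\zeta\|=\|B_n^{0*}\zeta\|+\kappa\operatorname{dist}(\zeta,q_nY_n),\qquad\zeta\in E_n^*.$$

Let $n\ge\max(4,T)$, $0<t\le T$ and $\|\zeta\|=1$, and put

$$I=\int_0^t\operatorname{dist}(S_n^*(s)\zeta,q_nY_n)\,ds.$$

Choose $\sigma\in[0,t]$ and $y\in Y_n$ minimizing $\|S_n^*(\sigma)\zeta-q_ny\|$. The minimum is at most $I/t$ and at most $m$. By (3.2), (3.3) and (3.5) we have $\|q_ny\|\ge\|y\|/2$, so $\|y\|\le4m$. The group bounds give

$$\|S_n^*(s)\zeta-S_n^*(s-\sigma)q_ny\|\le mI/t,\qquad0\le s\le t.\tag{3.7}$$

The terms $o(1)$ below are uniform in $\zeta$. From (3.7) at $s=0$ and (3.4),

$$\|S^*(-\sigma)y\|\ge1-mI/t-o(1).$$

Using (3.5)–(3.7) and then $\gamma(t)\le tm\|B\|$, we obtain

$$\begin{aligned}h_n(t,\zeta)&\ge h(t,S^*(-\sigma)y)-o(1)-2m\|B\|I+\kappa I\\&\ge\gamma(t)(1-mI/t)+m^2\|B\|I-o(1)\ \ge\ \gamma(t)-o(1).\end{aligned}$$

Thus $\liminf\gamma_n(t)\ge\gamma(t)$. Lemma 2.1(i) gives the opposite inequality. #

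**Corollary 3.4.** *A convergent scheme which is uniformly exactly controllable in time $t$ exists if and only if $\gamma(t)>0$ and $S$ extends to a group.*

In the distributed case of [8], where $V=E$ and $B=I$, no auxiliary controls are needed. For a group one may take $V_n=E_n$ and $B_n=I$, which gives $\gamma_n(t)\ge tM^{-1}e^{-\omega t}$.

## 4. CONVERGENCE OF MINIMUM TIMES

The obstruction can be read off from the minimum times themselves. In condition (ii) below, no consistency of $A_n$ or $B_n$ is assumed.

**Theorem 4.1.** *The following are equivalent.*

*(i) $S$ extends to a group, and $\gamma(t)>0$ for all $t>0$.*

*(ii) There is a stable scheme such that $u_n\to u$ always implies*

$$t_n^*(0,u_n)\to t^*(0,u),\qquad t_n^*(u_n,0)\to t^*(u,0)\quad\text{in }[0,\infty].\tag{4.1}$$

*Moreover, (4.1) holds for every convergent scheme which is uniformly exactly controllable in all times $t>0$.*

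Proof. We prove the last assertion first. Let $u_n\to u$. If $t<t^*(0,u)$, there is $y$ with $\langle y,u\rangle>h(t,y)$. By Lemma 2.1(i), $u_n\notin R_{t,n}$ for large $n$, so $\liminf t_n^*(0,u_n)\ge t$.

If $t>t^*(0,u)$, then $\operatorname{dist}(u_n,R_{t,n})\to0$ by Lemma 2.1(ii). For $\delta>0$,

$$R_{t+\delta,n}=R_{t,n}+S_n(t)R_{\delta,n}.$$

The last summand contains the ball of radius $\gamma_n(\delta)/\|S_n(-t)\|$, and by Theorem 3.1 this radius stays away from zero. Hence $u_n\in R_{t+\delta,n}$ for large $n$. This proves the first limit in (4.1).

Next, $S(-t)R_t$ is the reachable set of the reversed system $(-A,B)$. So $t^*(u,0)$ is the minimum time from $0$ to $u$ for that system. The reversed scheme is stable by Theorem 3.1, and it is uniformly exactly controllable in all times. It is also convergent: if $t_n\to t$ and $w_n\to S(-t)u$, then

$$S_n(-t_n)u_n-w_n=S_n(-t_n)\big(u_n-S_n(t_n)w_n\big)\to0,$$

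and the same argument applies to the adjoints. The second limit therefore follows from the first.

(i)⇒(ii). Apply the above to the scheme of Theorem 3.3 with $T=1$, noting that $\gamma_n$ is nondecreasing in $t$.

(ii)⇒(i). Suppose $\liminf\gamma_n(t)=0$ for some $t>0$. Then there are $u_n\to0$ with $u_n\notin R_{t,n}$ along a subsequence, contradicting $t_n^*(0,u_n)\to0$. So the scheme is uniformly exactly controllable in all times, and the bounds of Theorem 3.1 hold.

If $\|u\|<\liminf\gamma_n(t)$, then (4.1) gives $t^*(0,u)\le t$. Hence $\gamma(2t)>0$ for all $t>0$. By (3.1), $S(\tau)$ is surjective for some $\tau>0$.

Suppose $S(\tau)u=0$, and let $u_n\to u$. For every $k\in\mathbb N$ we have $t^*(ku,0)\le\tau$. So for large $n$ there is $t_n\le\tau+1$ with $kS_n(t_n)u_n\in R_{t_n,n}$. Then

$$k\|u_n\|\le\|S_n(-t_n)\|\,\|L_{t_n,n}\|\le c,$$

with $c$ independent of $k$ and $n$. Thus $k\|u\|\le c$ for all $k$, and $u=0$. So $S(\tau)$ is invertible. #

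*Remark.* For the ball targets of [8] there is no such obstruction. Take any convergent scheme and $u_n^i\to u^i$. Put $d(t)=\operatorname{dist}(u^1-S(t)u^0,R_t)$ and $t_\varepsilon^*=\inf\{t\mid d(t)\le\varepsilon\}$. Lemma 2.1 gives $d_n(t_n)\to d(t)$ whenever $t_n\to t$. Hence

$$t_\varepsilon^*\le\liminf t_{\varepsilon,n}^*\le\limsup t_{\varepsilon,n}^*\le t_{\varepsilon'}^*\qquad(0<\varepsilon'<\varepsilon).$$

By monotonicity, these minimum times converge for all but countably many $\varepsilon>0$.

## 5. GALERKIN APPROXIMATIONS

From now on $E$ and $V$ are Hilbert spaces, and we write $G=A^*$, $C=B^*$. We also allow unbounded inputs. Thus $C:D(G)\to V$ is assumed only to be graph bounded and *admissible*: the map $y\mapsto CS^*(\cdot)y$ extends to a bounded operator from $E$ to $L^2(0,t;V)$ for each $t$ (cf. [17]). Put

$$\beta(t)=\inf_{\|y\|=1}\|CS^*(\cdot)y\|_{L^2(0,t;V)}.$$

Exact controllability by $L^2$ controls in time $t$ means $\beta(t)>0$, and $1/\beta(t)$ is the control cost. For bounded $B$,

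$$\gamma(t)\le\sqrt t\,\beta(t),\qquad\beta(t)^2\le\gamma(t)\,\|B\|\sup_{s\le t}\|S(s)\|.\tag{5.1}$$

Let $E_n\subset D(G)$ be finite dimensional subspaces whose orthogonal projections $P_n$ tend strongly to $I$. The *Galerkin scheme* is

$$\frac d{dt}(u_n,y)=(u_n,Gy)+(f,Cy),\qquad y\in E_n.$$

So $V_n=V$, $A_n^*=P_nG|_{E_n}$ and $B_n^*=C|_{E_n}$, and discrete convergence is norm convergence. We write

$$[z]_T=\sup_{[0,T]}\|z\|+\|Cz\|_{L^2(0,T;V)}.$$

Both constructions below use spaces which are almost invariant under $G$ after a bounded output injection.

**Lemma 5.1.** *Suppose there are a bounded $K:V\to E$ and numbers $\delta_n\to0$ with*

$$\|(I-P_n)(G+KC)y\|\le\delta_n\|y\|,\qquad y\in E_n.\tag{5.2}$$

*Then for every $T>0$:*

*(i) $[S_n^*(\cdot)y]_T\le c\|y\|$ on $E_n$, with $c$ independent of $n$. Moreover $S_n(t)P_n\to S(t)$ and $S_n^*(t)P_n\to S^*(t)$ strongly, uniformly on $[0,T]$.*

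*(ii) If $\beta(T)>0$, then $\liminf\beta_n(T)>0$.*

*(iii) If $\dim V<\infty$, then $[S_n^*(\cdot)y-S^*(\cdot)y]_T\to0$ uniformly for unit vectors $y\in E_n$, and $\beta_n(T)\to\beta(T)$.*

Proof. For a classical solution of $z'=Gz+g$ with $g\in C^1$, Duhamel's formula and admissibility give

$$[z]_\tau\le c\big(\|z(0)\|+\|g\|_{L^1(0,\tau)}\big),\qquad\tau\le T.\tag{5.3}$$

If $\|g\|\le k(\|Cz\|+\|z\|)+\varphi$, the first terms can be absorbed on short intervals. Iterating,

$$[z]_T\le c_k\big(\|z(0)\|+\|\varphi\|_{L^1(0,T)}\big).\tag{5.4}$$

For $y\in E_n$ the function $z=S_n^*(\cdot)y$ solves $z'=Gz+g$ with $g=-(I-P_n)Gz$. By (5.2),

$$\|g\|\le\|(I-P_n)KCz\|+\delta_n\|z\|.\tag{5.5}$$

So (5.4) yields $[z]_T\le c\|y\|$, and consequently $\|g\|_{L^1}\le c\|y\|$. Applying (5.3) to $z-S^*(\cdot)y$ gives

$$[z-S^*(\cdot)y]_T\le c\big(\|(I-P_n)K\|\,\|Cz\|_{L^2}+\delta_n\|y\|\big).\tag{5.6}$$

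Therefore $\beta(T)\|y\|\le(1+c\|K\|)\|Cz\|_{L^2}+c\delta_n\|y\|$, which proves (ii). If $\dim V<\infty$, then $\|(I-P_n)K\|\to0$. In this case (5.6) and $P_n\to I$ prove (iii).

It remains to prove the convergence in (i). Fix $y\in D(G)$ and put $e=S_n^*(\cdot)P_ny-S^*(\cdot)y$. Then $e'=Ge+g$, where by (5.5)

$$\|g\|\le\|K\|\,\|Ce\|+\|(I-P_n)KCS^*(\cdot)y\|+c\delta_n\|y\|.$$

The last two terms tend to zero in $L^1(0,T)$, and $e(0)\to0$. So $[e]_T\to0$ by (5.4). Density gives the convergence of the adjoints.

Finally, for $u\in E$ and $y\in E_n$, with $g$ as in (5.5),

$$(S_n(t)P_nu-S(t)u,\,y)=\int_0^t(S(t-s)u,\,g(s))\,ds.$$

Since $g(s)\perp E_n$, the right side is at most $c\|y\|\sup_{s\le T}\|(I-P_n)S(s)u\|$. This supremum tends to zero. #

**Theorem 5.2.** *Let $B$ be bounded, let $S$ be a group, and let (C) be exactly controllable in some time. Then there is a convergent Galerkin scheme which is uniformly exactly controllable in every time $t$ with $\gamma(t)>0$. If $\gamma(t)>0$ for all $t>0$, its minimum times satisfy (4.1).*

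Proof. We use the Gramian familiar from rapid stabilization (cf. [15], [11]). For large $\omega$ the operator

$$W=\int_0^\infty e^{-2\omega t}S(t)BB^*S^*(t)\,dt$$

is bounded, and it is coercive by (5.1). For $x,y\in D(G)$,

$$(WGx,y)+(Wx,Gy)-2\omega(Wx,y)=-(Cx,Cy).$$

Put $K=\frac12W^{-1}B$ and $H=G+KC-\omega I$. Then $H$ is skew-symmetric for the inner product $(W\cdot,\cdot)$. As a bounded perturbation of $G$, it generates a group. By Stone's theorem, $H=i\int\xi\,d\Pi(\xi)$ in the complexification, with a spectral measure $\Pi$ for this inner product.

Let $(x_l)$ be dense in $E$. Define

$$\Delta_0=\Big(-\frac1{2n},\frac1{2n}\Big),\qquad\Delta_j=\Big[\frac{2j-1}{2n},\frac{2j+1}{2n}\Big),\qquad\Delta_{-j}=-\Delta_j\quad(j\ge1).$$

The span of the vectors $\Pi(\Delta_j)x_l$ with $|j|\le n^2$, $l\le n$ is invariant under conjugation. It is therefore the complexification of a space $E_n\subset D(G)$, and $P_n\to I$ strongly. This span is invariant under $\sum_j i(j/n)\Pi(\Delta_j)$, which differs from $H$ on it by at most $1/(2n)$ in the $W$-norm. Hence (5.2) holds with $\delta_n=O(1/n)$.

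The assertions now follow from Lemma 5.1, from (5.1) applied to (C) and $(\mathrm C_n)$, and from Theorem 4.1. #

For boundary inputs $\|L_\tau\|$, taken on $L^2$, need not be small for small $\tau$. With finitely many inputs the obstruction of Section 3 then disappears entirely.

**Theorem 5.3.** *Let $\dim V<\infty$, let $C$ be admissible, and let $\beta(T)>0$ for some $T$. Then there are a bounded $K:V\to E$ and increasing finite dimensional spaces $E_n\subset D(G)$, with dense union, which are invariant under $G+KC$. The associated Galerkin scheme has all the properties in Lemma 5.1. In particular, $\beta_n(t)\to\beta(t)$ for every $t>0$.*

Proof. The argument adapts Frostman's shift of inner functions (cf. [14]) and Crofoot's multipliers [2], with a shift that corresponds to a bounded $K$.

*Step 1: a functional model.* Subtracting a constant from $G$, we may assume $\|S^*(t)\|\le Me^{-\alpha t}$ with $\alpha>0$. We complexify and put $m=\dim V$. Identify $L^2(0,\infty;V)$ with the Hardy space $H^2$ of the right half-plane by the Laplace transform.

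The map $\mathcal Oy=CS^*(\cdot)y$ is an isomorphism of $E$ onto a closed subspace $\mathcal K$ invariant under left translations. It carries $G$ into differentiation on $\mathcal K\cap H^1(0,\infty;V)$, and $C$ into evaluation at time zero. The transforms $C(s-G)^{-1}y$ of the elements of $\mathcal K$ are analytic for $\operatorname{Re}s>-\alpha$.

By the Beurling–Lax–Halmos theorem (cf. [14]), $\mathcal K^\perp=\Theta H^2(\mathbb C^l)$. Here $l\le m$, and $\Theta$ is a bounded analytic $m\times l$ matrix function, isometric almost everywhere on the imaginary axis. Fix $0<a<\alpha$. The orthogonal projection of $v/(s+a)$ onto $\mathcal K$ is $k_a(s)v$, where

$$k_a(s)=\frac{I-\Theta(s)\Theta(a)^*}{s+a}.$$

If $\Theta(a)^*v=0$ with $v\ne0$, this element of $\mathcal K$ has a pole at $-a$, which is impossible. Hence $l=m$ and $\Theta(a)$ is invertible. Solving for $\Theta(s)$ shows that $\Theta$ is analytic across the imaginary axis.

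*Step 2: choice of the shift.* For $0<\epsilon<a/2$ put $k=\epsilon k_a$, so that $\|k\|_\infty<1$. Define the bounded analytic function

$$F(s)=\Theta(s)+\epsilon\,\frac{\Theta(s)-\Theta(a)}{s-a}.$$

On the imaginary axis, $F=(I-k)^*\Theta$. So $\det F$ is analytic across the axis and bounded away from zero on it. Its canonical factorization is therefore

$$\det F=e^{-\rho s}\,b\,d_0,$$

where $\rho\ge0$, $b$ is a Blaschke product, and $d_0^{\pm1}\in H^\infty$.

We claim that $\rho=0$ for all but at most $m$ values of $\epsilon$. Let $\mu_j(s)$ be the eigenvalues of $\Theta(a)^{-1}\Theta(s)$. For real $s>a$,

$$|\det F(s)|\ge|\det\Theta(a)|\prod_{j=1}^m|\mu_j(s)-w_\epsilon(s)|,\qquad w_\epsilon(s)=\frac\epsilon{s-a+\epsilon}.$$

Take $m+1$ distinct values of $\epsilon$. For large $s$ the numbers $w_\epsilon(s)$ are pairwise at least $2c/s$ apart, with some $c>0$. So one of them has distance at least $c/s$ from all the $\mu_j(s)$. The largest of the $m+1$ determinants is thus at least $c's^{-m}$ in modulus, and they cannot all decay exponentially. This proves the claim. Fix $\epsilon$ with $\rho=0$.

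*Step 3: completeness.* The space $FH^2$ is closed. Let $\mathcal M=H^2\ominus FH^2$. Since

$$((I-k)g,\Theta h)=(g,Fh),\qquad g,h\in H^2,$$

and $I-k$ is invertible in $H^\infty$, multiplication by $I-k$ maps $\mathcal M$ isomorphically onto $\mathcal K$.

Let $b_n$ be the partial products of $b$, and put $\mathcal M_n=\mathcal M\cap(H^2\ominus b_nH^2)$. These are increasing finite dimensional spaces of exponential polynomials in $t$. They are invariant under left translations, hence under differentiation.

If $h$ is orthogonal to every $\mathcal M_n$, then $h$ lies in the closure of $FH^2+b_nH^2$ for every $n$. Multiplying by the adjugate of $F$ gives

$$\operatorname{adj}(F)\,h\in\bigcap_nb_nH^2=bH^2=(\det F)H^2.$$

Thus $h\in FH^2$. So $\bigcup\mathcal M_n$ is dense in $\mathcal M$.

*Step 4: invariance.* Define $Kv=\mathcal O^{-1}(kv)$ and $E_n=\mathcal O^{-1}(I-k)\mathcal M_n$. The union of the $E_n$ is dense. In the time domain, an element of $\mathcal OE_n$ has the form $z=g-k*g$ with $g\in\mathcal M_n$. It belongs to $H^1(0,\infty;V)$, it satisfies $z(0)=g(0)$, and

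$$z'+k(\cdot)z(0)=g'-k*g'\in\mathcal OE_n.$$

Hence $E_n\subset D(G)$ and $(G+KC)E_n\subset E_n$.

The orthogonal projection onto $\mathcal K$ commutes with conjugation, so $K$ is real. We may therefore replace $E_n$ by the real part of $E_n+\overline{E_n}$. Lemma 5.1 applies with $\delta_n=0$. #

## 6. APPLICATIONS

We first consider transport on a half-line with distributed control,

$$u_t=u_x+f,\qquad x>0,\qquad E=V=L^2(0,\infty).$$

Here $S(t)$ is left translation and $S^*(t)$ is an isometry. So $h(t,y)=t\|y\|$, and $R_t$ is the ball of radius $t$. The minimum times are explicit: $t^*(0,u)=\|u\|$, and $t^*(u,0)$ is the unique root of $\|u\|_{L^2(t,\infty)}=t$. Both are Lipschitz continuous in $u$ with constant $1$.

Nevertheless $S(t)$ is not injective for $t>0$. By Theorem 4.1, no stable finite dimensional scheme reproduces both functions in the sense of (4.1), whatever its spaces, norms and generators. On the whole line, Theorem 5.2 provides a Galerkin scheme that does.

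Now consider transport on an interval with boundary control,

$$u_t+u_x=0,\quad0<x<1,\qquad u(0,t)=f(t),\qquad E=L^2(0,1).$$

Then $Gy=y'$ with $y(1)=0$, and $Cy=y(0)$. We have $\beta(1)=1$, and $\beta(t)=0$ for $t<1$. Since $S(1)=0$, the generator has empty spectrum, and there are no modes to truncate.

In the proof of Theorem 5.3 we have $\Theta(s)=e^{-s}$. We may take $a=\epsilon=1$, because then $k(t)=e^{-t}\mathbf 1_{(0,1)}(t)$ and its transform has supremum norm less than $1$. This gives

$$F(s)=\frac{se^{-s}-e^{-1}}{s-1},$$

which has no exponential factor. Its zeros in the right half-plane are simple. They are $1$ and the nonreal roots of $\lambda=e^{\lambda-1}$ there.

Let $\lambda_1,\lambda_2,\dots$ be the roots in the open first quadrant. Step 4 yields the spaces

$$E_n=\operatorname{span}\big\{(1-x)e^{-x},\ \operatorname{Re}(\lambda_je^{-\lambda_jx})-e^{-x},\ \operatorname{Im}(\lambda_je^{-\lambda_jx})\ \big|\ j\le n\big\}.$$

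For these spaces the unfiltered Galerkin scheme is uniformly exactly controllable by $L^2$ controls in the minimal time $t=1$, and its control cost tends to the exact value $1$.
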